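# How Far Sketch Placement Can Help: Sharp Step-Size Thresholds for a Gaussian Target with One Flat Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-placed Gaussian gradient sketch keeps the stationary error of Langevin dynamics bounded on the Gaussian target with precision $Q_\mu=\operatorname{diag}(\mu,1,\dots,1)$ as $\mu\downarrow0$. We find the exact range of fixed step sizes for which this is possible, at fixed dimension and sketch size. Let $\eta_a$ be the step at which the stiff coordinates, run alone, lose stability in $a$th moment, and let $P$ be a fresh sketch Gram matrix. For $1\le p<2$, some factorization $Q_\mu=LR$ gives the drift $LPRx$ a bounded Euclidean $W_p$ error if and only if $\eta\le\eta_{1+p/2}$. The symmetric factorization attains this range, which extends into the infinite-variance regime. At step $\eta_\alpha$ with $p<\alpha<1+p/2$, the smallest error over all factorizations is $\mu^{(\alpha-1)/p-1/2+o(1)}$. For the drifts $PQ_\mu x$ and $Q_\mu^{1/2}PQ_\mu^{1/2}x$ and small $\mu$, an invariant law exists if and only if $\eta\le\eta_1$, although the stiff coordinates alone have one at larger steps.

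## 1 Introduction

Sketching the gradient adds state-dependent noise to a Langevin sampler. Paek [12] showed that the position of the sketch can decide whether the resulting error grows with the condition number. Let $Q_\mu=\operatorname{diag}(\mu,1,\dots,1)$ be a $d\times d$ precision matrix, and let $P$ be the Gram matrix of a fresh Gaussian sketch with $m$ rows. For steps $\eta<2m/(m+d+1)$, Paek proves that the drifts

$$g_A(x)=PQ_\mu x,\qquad g_B(x)=Q_\mu^{1/2}PQ_\mu^{1/2}x$$

have stationary $W_2$ errors of orders $\mu^{-1/2}$ and one. That analysis uses second moments. It leaves open what happens beyond mean-square stability, and what other factorizations can achieve.

We allow every factorization $Q_\mu=LR$, including rectangular ones, and keep $d,m,\eta$ fixed as $\mu\downarrow0$. The answers involve the moment thresholds $\eta_a$ of the stiff block, which decrease in $a$ and satisfy $\eta_2=2m/(m+d)$.

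- For $1\le p<2$, Model B has bounded $W_p$ error at every step $\eta\le\eta_{1+p/2}$. At every larger step, no factorization has bounded error (Theorem 4.3).
- At step $\eta_\alpha$ with $1\le p<\alpha<1+p/2$, Model B has the optimal error exponent among all factorizations. Model A has error $\mu^{-1/\alpha+o(1)}$, which exceeds the width of the target (Theorem 4.3).
- For small $\mu$, Models A and B have invariant laws exactly when $\eta\le\eta_1$ (Theorem 5.1).

A heuristic explains the index $1+p/2$. At step $\eta_\alpha$, the stiff block amplifies a perturbation by a factor $1/\mu$ with probability about $\mu^\alpha$. Such a burst moves the broad coordinate by its width $\mu^{-1/2}$, and the displacement lasts $1/\mu$ steps. The transport cost is thus about $\mu^{\alpha-1}\mu^{-p/2}$. A factorization can weaken the coupling in one direction only by strengthening it in the other.

**Relation to existing results.** The closest result is [12, Theorem 4.2]. Paulin and Whalley [13] give general $W_2$ bias bounds and show by example that rare large gradient errors can dominate the bias. Their invariant laws have finite variance, and their admissible step shrinks with $\mu$ on this family.

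Heavy stationary tails of Gaussian SGD are studied by Gürbüzbalaban et al. [11] and Damek and Mentemeier [3]. They obtain the moment function used below for isotropic data, and [3] identifies $\eta_1$ as the step with tail index one. The scale $\mu^{-1/\alpha}$ for Model A agrees with the stable limit theorems of Gao et al. [7]. These results concern a fixed recursion and are not uniform in a vanishing eigenvalue.

Power singularities of Lyapunov exponents under weak coupling were predicted by Derrida and Hilhorst [4] and proved for a class of positive $2\times2$ matrices by Genovese et al. [8]; see [9] for the balanced case. Our matrices have signed entries and any dimension. The sign of the singular term must therefore be computed, and it decides stability.

## 2 Placements and moment thresholds

Fix $d\ge2$, $m\ge1$ and $\eta>0$. The target is $\pi_\mu=\mathcal N(0,Q_\mu^{-1})$. A *placement* is a deterministic factorization $Q_\mu=LR$ with $L\in\mathbb R^{d\times D}$ and $R\in\mathbb R^{D\times d}$, for any $D\ge d$. It may depend on all parameters. Its chain is

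$$X_{k+1}=X_k-\eta LP_kRX_k+\sqrt{2\eta}\,\xi_k,\qquad P_k=S_k^\top S_k. \tag{1}$$

Here $S_k\in\mathbb R^{m\times D}$ has independent $\mathcal N(0,1/m)$ entries, $\xi_k\sim\mathcal N(0,I_d)$, and all innovations are independent. Model A has $L=I$, and Model B has $L=R=Q_\mu^{1/2}$. Define

$$\mathcal E_p(\mu)=\inf W_p(\nu,\pi_\mu),$$

where $W_p$ is the Euclidean Wasserstein distance and $\nu$ ranges over the invariant probability laws of all placements. An empty infimum is $\infty$.

Write $\lambda=1-\eta\mu$, always with $\eta\mu\le1/2$. The letter $N$ denotes a standard normal variable. Constants $c,C>0$ may depend on $d,m,\eta$ and the exponents in a statement, but not on $\mu$ or the placement.

For $D=d$, split $S=[S^0\ \ S']$ into its first column and the rest, and set

$$\tau=\eta|S^0|^2,\qquad b=-\eta S'^\top S^0,\qquad H=I_{d-1}-\eta S'^\top S'.$$

Then $\mathbb E\tau=\eta$, and $b$ is centered Gaussian given $S'$. Write $X=(x,y)$ and $\xi=(\xi^0,\xi')$ in broad and stiff coordinates. One step of Model A or B is

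$$\begin{aligned}x^+&=(1-\mu\tau)x+\kappa\,b^\top y+\sqrt{2\eta}\,\xi^0,\\ y^+&=Hy+(\mu/\kappa)\,xb+\sqrt{2\eta}\,\xi',\end{aligned} \tag{2}$$

with $\kappa=1$ for A and $\kappa=\sqrt\mu$ for B.

Let $\rho=|He|$ for a unit vector $e$. Its law does not depend on $e$. Hence, for independent copies of $H$, the process $|H_j\cdots H_1e|$ has the law of $\Pi_j=\rho_1\cdots\rho_j$, a product of independent copies of $\rho$, with $\Pi_0=1$.

For $a\ge1$, the function $\eta\mapsto\mathbb E\rho^a$ is convex, starts at one with slope $-a$, and tends to infinity. It therefore crosses one at a unique positive step, which we denote by $\eta_a$. Strict monotonicity of $L^a$ norms shows that $\eta_a$ is strictly decreasing in $a$. Since $\mathbb E\rho^2=1-2\eta+\eta^2(m+d)/m$, we have $\eta_2=2m/(m+d)$.

**An explicit example.** For $d=m=2$, $\rho=|1-\eta U|$ with $U$ standard exponential. Integration by parts gives $\int_0^{1/\eta_a}t^{a-1}e^t\,dt=\Gamma(a)$. The limits on the step are as follows.

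| Property | Upper limit on $\eta$ |
|---|---|
| Hypothesis of [12, Theorem 4.2] | $4/5$ |
| Bounded $W_2$ error is attainable | $\eta_2=1$ |
| Bounded $W_1$ error is attainable | $\eta_{3/2}\approx1.18$ |
| A and B have invariant laws for small $\mu$ | $\eta_1=1/\log2\approx1.44$ |
| The stiff block alone has an invariant law ($\mathbb E\log\rho<0$) | $\approx2.68$ |

## 3 A lower bound for every placement

Every placement contains a copy of the stiff recursion. Let $x_k$ be the first coordinate of $X_k$, and put $l=L^\top e_1$ and $v_k=RX_k$. Then

$$x_{k+1}=x_k-\eta\,l^\top P_kv_k+\sqrt{2\eta}\,\xi_k^0,\qquad l^\top v_k=\mu x_k. \tag{3}$$

Let $J$ be the orthogonal projection onto the span of rows $2,\dots,d$ of $L$. This span has dimension $d-1$. Since $e_i^\top LRL=e_i^\top L$ for $i\ge2$, we have $JRL=J$. Thus $z_k=Jv_k$ satisfies

$$\begin{aligned}z_{k+1}&=z_k-\eta JP_kv_k+\sqrt{2\eta}\,JR\xi_k\\&=H_kz_k-\eta(S_kJ)^\top S_k(I-J)v_k+\sqrt{2\eta}\,JR\xi_k.\end{aligned} \tag{4}$$

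Here $H_k$ is the restriction of $I-\eta JP_kJ$ to the range of $J$, and it has the law of $H$. The Gaussian matrices $S_kJ$ and $S_k(I-J)$ are independent.

We also use the following bound, valid for all vectors $v,w$ and real $t$:

$$\mathbb E|t+w^\top Pv|\ge c_0|w||v|,\qquad c_0=1/(18\sqrt m). \tag{5}$$

Indeed, $Y=w^\top(P-I)v$ is centered and has variance at least $|w|^2|v|^2/m$. Gaussian hypercontractivity gives $\|Y\|_4\le3\|Y\|_2$, so $\|Y\|_1\ge\|Y\|_2/9$ by Hölder's inequality. Finally, $\mathbb E|Y|\le2\mathbb E|t'+Y|$ for every $t'$.

Define $\beta(X_0)=c_0\eta|l|\,\mathbb E[\,|z_1|\mid X_0]$. Apply (5) to the first line of (4), with $w$ a unit vector in the range of $J$. Together with (3), this gives

$$\beta(X_0)\ge(c_0\eta)^2|l||v_0|\ge(c_0\eta)^2\mu|x_0|. \tag{6}$$

The last expression does not involve the factorization.

**Lemma 3.1 (Stationary tail inequality).** *Let $a\ge1$, $\eta\ge\eta_a$ and $\varepsilon>0$. There is $t_0$, independent of $\mu$ and the placement, with the following property. If $X$ has an invariant law of (1) and its first coordinate $x$ is integrable, then for $h>0$ and $t\ge t_0$,*

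$$\eta\mu\,\mathbb E[|x|;\,|x|>h]\ge h\,t^{-a-\varepsilon}\,\mathbb P\big(|x|\le h,\ \beta(X)\ge2h/t\big). \tag{7}$$

*Proof.* Put $f(x)=(|x|-h)_+$. First start the chain at a deterministic $X_0$, so that all moments are finite. Let $\mathcal G$ be generated by $X_1$ and the matrices $S_kJ$, $k\ge1$. For $k\ge1$, the last two terms in (4) have zero mean given $\mathcal G$. Hence $\mathbb E[z_{j+1}\mid\mathcal G]=H_j\cdots H_1z_1$.

Apply Jensen's inequality three times: to the last step using (3) and (5), then given $\mathcal G$, then to $|z_1|$. With $\Pi_j$ independent of the chain, we obtain

$$\begin{aligned}\mathbb Ef(x_{j+2})&\ge\mathbb E\big(c_0\eta|l||z_{j+1}|-h\big)_+\\&\ge\mathbb E\big(c_0\eta|l||z_1|\Pi_j-h\big)_+\\&\ge\mathbb E\big(\beta(X_0)\Pi_j-h\big)_+.\end{aligned} \tag{8}$$

By (3), $\mathbb Ex_{j+2}=\lambda^{j+2}x_0$, so also $\mathbb Ef(x_{j+2})\ge f(\lambda^{j+2}x_0)$.

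Now average over the invariant law. Use (8) when $|x_0|\le h$ and the last bound otherwise. Since

$$f(x)-f(\lambda^{j+2}x)\le(j+2)\eta\mu|x|\mathbf 1_{\{|x|>h\}},$$

stationarity yields

$$(j+2)\eta\mu\,\mathbb E[|x|;\,|x|>h]\ge h\,\mathbb P(\Pi_j\ge t)\,\mathbb P\big(|x|\le h,\ \beta(X)\ge2h/t\big).$$

We choose $j$ by Cramér's change of measure. Tilt each factor $\rho$ by $\rho^a/\mathbb E\rho^a$. The tilted mean $\bar m$ of $\log\rho$ is positive, because $s\mapsto\log\mathbb E\rho^s$ is strictly convex, zero at zero, and nonnegative at $a$.

Put $\delta=\varepsilon/(4a)$ and $j=\lceil(1+\delta)\log t/\bar m\rceil$. By the law of large numbers, the event $t\le\Pi_j\le t^{1+2\delta}$ has tilted probability at least $1/2$ for large $t$. Since $\mathbb E\rho^a\ge1$, undoing the tilt gives $\mathbb P(\Pi_j\ge t)\ge t^{-a-\varepsilon/2}/2$. This exceeds $(j+2)t^{-a-\varepsilon}$ for large $t$. $\square$

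**Theorem 3.2 (Lower bound over all factorizations).** *Let $p\ge1$, $a\ge1$ and $\eta\ge\eta_a$. For every $\varepsilon>0$ and all sufficiently small $\mu$,*

$$\mathcal E_p(\mu)\ge\mu^{(a-1)/p-1/2+\varepsilon}. \tag{9}$$

*If $\eta\ge\eta_2$, no placement has an invariant law with finite second moment.*

*Proof.* Let $X\sim\nu$ be invariant, with $W_p(\nu,\pi_\mu)<\infty$. Couple $u=\sqrt\mu\,x$ with $N$ so that

$$w:=\|u-N\|_p\le\sqrt\mu\,W_p(\nu,\pi_\mu).$$

If $w>0.02$, the claimed bound holds for small $\mu$. Otherwise,

$$\mathbb P(1\le|u|\le4)\ge\mathbb P(2\le|N|\le3)-w\ge0.02.$$

Put $\Lambda=\log(1/\mu)$. Apply (7) with $h=2\Lambda/\sqrt\mu$ and $t=4\Lambda/((c_0\eta)^2\mu)$. By (6), $|u|\ge1$ implies $\beta(X)\ge2h/t$. Therefore

$$\mathbb E[|u|;\,|u|>2\Lambda]\ge c\,\mu^{a-1+\varepsilon}\Lambda^{1-a-\varepsilon}.$$

On the other hand,

$$|u|\mathbf 1_{\{|u|>2\Lambda\}}\le2(|u|-\Lambda)_+\le2|u-N|^p+2(|N|-\Lambda+1)_+.$$

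The last term has expectation smaller than every power of $\mu$. Thus $w^p\ge\mu^{a-1+2\varepsilon}$ for small $\mu$, uniformly over placements. Since $\varepsilon$ is arbitrary, (9) follows.

If an invariant law has finite second moment, the three terms in the second line of (4) are orthogonal in $L^2$. Hence

$$\mathbb E|z_0|^2\ge\mathbb E\rho^2\,\mathbb E|z_0|^2+2\eta\|JR\|_F^2.$$

The identity $JRL=J$ shows that $JR\ne0$, so $\mathbb E\rho^2<1$. $\square$

## 4 A matching bound for the symmetric placement

We first extend the shared-noise coupling of [12, Proposition 4.1] to moments below two. Let $\bar x$ be the stationary solution of $\bar x^+=\lambda\bar x+\sqrt{2\eta}\,\xi^0$. It is centered Gaussian with variance $[\mu(1-\eta\mu/2)]^{-1}$.

**Lemma 4.1 (Moments below two).** *Let $1<r\le2$ and $\eta<\eta_r$. For small $\mu$, Models A and B have unique invariant laws $\nu_A,\nu_B$. Under the stationary coupling that shares $\xi^0$,*

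$$\mathbb E|y|^r\le C,\qquad\mathbb E|x-\bar x|^r\le C\kappa^r/\mu. \tag{10}$$

*Proof.* The gradient of $|\cdot|^r$ is $(r-1)$-Hölder. Thus $\mathbb E|v+Y|^r\le|v|^r+C\mathbb E|Y|^r$ for fixed $v$ and centered $Y$. Apply this to (2) without thermal noise, conditioning on $S'$ in the second line:

$$\begin{aligned}\mathbb E|x^+|^r&\le(\lambda+C\mu^r)|x|^r+C\kappa^r|y|^r,\\ \mathbb E|y^+|^r&\le\mathbb E\rho^r\,|y|^r+C(\mu/\kappa)^r|x|^r.\end{aligned}$$

Since $r>1$ and $\mathbb E\rho^r<1$, the function $|x|^r+\kappa^r\mu^{(1-r)/2}|y|^r$ contracts in mean by the factor $1-\eta\mu/2$ for small $\mu$. Products of the update matrices therefore decay geometrically in $L^r$. The backward series of thermal innovations converges in $L^r$ and gives the unique invariant law.

The difference $x-\bar x$ is multiplied by $\lambda$ and receives the centered increment $\mu(\eta-\tau)x+\kappa b^\top y$. At stationarity, the same moment inequality gives

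$$\begin{aligned}\eta\mu\,\mathbb E|x-\bar x|^r&\le C\mu^r\mathbb E|x|^r+C\kappa^r\mathbb E|y|^r,\\ \mathbb E|y|^r&\le C+C(\mu/\kappa)^r\mathbb E|x|^r.\end{aligned}$$

Substitute the second bound into the first, and use $\mathbb E|x|^r\le C\mu^{-r/2}+C\mathbb E|x-\bar x|^r$. Since $\kappa\ge\sqrt\mu$ and $\mu^r=o(\mu)$, both claims follow. $\square$

For B, (10) bounds the $W_r$ error by $C\mu^{1/2-1/r}$. This diverges for every $r<2$, so a bounded error in the infinite-variance regime needs a finer comparison.

We use Rio's inequality [14, Theorem 3.1]. For $1<p\le2$ and real random variables $U,V$ with finite $p$th moments,

$$W_p^p(\mathcal L(U),\mathcal L(V))\le C_p\sup_g|\mathbb Eg(U)-\mathbb Eg(V)|, \tag{11}$$

where $g\in C^1$ satisfies $|g'(s)-g'(t)|\le|s-t|^{p-1}$ for $s\ne t$. For $p=1$, (11) follows from Kantorovich duality.

**Proposition 4.2 (Upper bound for B).** *Let $1\le p<a<2$ and $\eta\le\eta_a$. For small $\mu$,*

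$$W_p(\nu_B,\pi_\mu)\le C\big(1+\mu^{(a-1)/p-1/2}\big). \tag{12}$$

*Proof.* Put $r=\max\{p,(a+1)/2\}\in(1,a)$, $u=\sqrt\mu\,x$ and $\bar u=\sqrt\mu\,\bar x$. Lemma 4.1 gives $\mathbb E|u-\bar u|^r\le C\mu^{r-1}$. The stationary chain satisfies

$$\begin{aligned}u^+&=\lambda u+\Delta+\sqrt{2\eta\mu}\,\xi^0,&\Delta&=\mu[(\eta-\tau)u+b^\top y],\\ y^+&=Hy+q,&q&=ub+\sqrt{2\eta}\,\xi'.\end{aligned}$$

Let $\Phi(v)=(1+|v|^2)^{p/2}-1$, which is comparable to $\min\{|v|^2,|v|^p\}$. We first show that

$$\mathbb E\Phi(\Delta)\le C\mu^a. \tag{13}$$

Concavity and subadditivity of $t\mapsto(1+t)^{p/2}-1$ give

$$\tfrac12[\Phi(v+w)+\Phi(v-w)]\le\Phi(v)+\Phi(w).$$

The vector $q$ is symmetric given $(u,y,S')$. By stationarity, for every $t>0$ and an independent $\rho$,

$$\mathbb E\Phi(ty)\le\mathbb E\Phi(t\rho y)+\mathbb E\Phi(tq).$$

Iterate this inequality. The remainder after $j$ iterations is at most $t^r(\mathbb E\rho^r)^j\mathbb E|y|^r$, which tends to zero. Hence

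$$\mathbb E\Phi(\mu y)\le\mathbb EG(\mu|q|),\qquad G(t)=\sum_{j\ge0}\mathbb E\Phi(t\Pi_j).$$

Since $\Phi(t)\le t^r$, we have $G(t)\le Ct^r$.

A second bound on $G$ counts visits of $\Pi_j$ to $[e^i,e^{i+1})$, for $i\in\mathbb Z$. The process $\Pi_j^a$ is a nonnegative supermartingale, so the interval is reached with probability at most $e^{-ai}$. From the first visit, the expected number of visits is at most $\sum_j\mathbb P(\Pi_j>1/e)\le e^r/(1-\mathbb E\rho^r)$. Since $p<a<2$,

$$G(t)\le C\sum_{i\in\mathbb Z}e^{-ai}\min\{(te^i)^2,(te^i)^p\}\le Ct^a.$$

Split $q=(\bar ub+\sqrt{2\eta}\,\xi')+(u-\bar u)b$, and use $G(s+t)\le G(2s)+G(2t)$. Apply the exponent $a$ to the first part and $r$ to the second. This gives

$$\mathbb E\Phi(\mu y)\le C\mu^a+C\mu^{2r-1}\le C\mu^a.$$

The same splitting gives $\mathbb E\Phi(\mu u)\le\mathbb EG(\mu|u|)\le C\mu^a$. The pair $(\tau,b)$ is independent of $(u,y)$, and $\Phi(tv)\le\max\{1,t^2\}\Phi(v)$. Thus (13) follows.

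We now use Lindeberg replacement. Fix $g$ as in (11), and with an independent $N$ put

$$\sigma_k^2=2\eta\mu\sum_{i=0}^{k-1}\lambda^{2i},\qquad I_k=\mathbb Eg(\lambda^ku+\sigma_kN),\qquad g_k(s)=\mathbb Eg(s+\sigma_{k+1}N).$$

Then $I_0=\mathbb Eg(u)$ and $I_k\to\mathbb Eg(\bar u)$. Replacing $u$ by $u^+$ in $I_k$ gives

$$I_k-I_{k+1}=\mathbb E\big[g_k(\lambda^{k+1}u+\lambda^k\Delta)-g_k(\lambda^{k+1}u)\big].$$

We have $c\min\{1,\mu k\}\le\sigma_k^2\le2$. The derivative $g_k'$ inherits the Hölder bound of $g'$, and Gaussian integration by parts gives $|g_k''|\le C/\sigma_{k+1}$. The linear Taylor term has zero mean because $\mathbb E[\Delta\mid u]=0$. Consequently,

$$|\mathbb Eg(u)-\mathbb Eg(\bar u)|\le C\,\mathbb E\Phi(\Delta)\sum_{k\ge0}\frac{\lambda^k}{\sigma_{k+1}}\le\frac C\mu\,\mathbb E\Phi(\Delta)\le C\mu^{a-1}.$$

By (11), $W_p(\mathcal L(x),\mathcal L(\bar x))\le C\mu^{(a-1)/p-1/2}$. The law of $\bar x$ is within $O(\sqrt\mu)$ of the broad target marginal. Extend a coupling of the broad marginals to the full vectors. The stiff coordinates add at most $C$ by (10). $\square$

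**Theorem 4.3 (Sharp thresholds and exponents).** *Fix $d\ge2$, $m\ge1$ and $\eta>0$, and let $\mu\downarrow0$.*

*(i) Let $1\le p<2$. If $\eta\le\eta_{1+p/2}$, then $W_p(\nu_B,\pi_\mu)=\Theta(1)$. Otherwise $\mathcal E_p(\mu)\to\infty$.*

*(ii) If $\eta<\eta_2$, then $W_2(\nu_B,\pi_\mu)=\Theta(1)$. Otherwise $\mathcal E_2(\mu)=\infty$.*

*(iii) If $\eta=\eta_\alpha$ and $1\le p<\alpha<2$, then*

$$W_p(\nu_A,\pi_\mu)=\mu^{-1/\alpha+o(1)},\qquad W_p(\nu_B,\pi_\mu)=\mu^{-(1/2-(\alpha-1)/p)_++o(1)}.$$

*If also $\alpha<1+p/2$, then $\mathcal E_p(\mu)=\mu^{(\alpha-1)/p-1/2+o(1)}$.*

*Proof.* For the upper bounds in (i) and (ii), use (12) with $a=1+p/2$ and (10) with $r=2$, respectively.

The error of B stays positive whenever $\eta<\eta_1$. Indeed, $1>\mathbb E\rho\ge|1-\eta|$ gives $\eta<2$. Average the stationary series over the sketches. A stiff coordinate becomes Gaussian with variance $(1-\eta/2)^{-1}$. Jensen's inequality for its absolute value then gives

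$$W_1(\nu_B,\pi_\mu)\ge\sqrt{2/\pi}\,\big[(1-\eta/2)^{-1/2}-1\big].$$

If $\eta>\eta_{1+p/2}$, continuity gives $\mathbb E\rho^a\ge1$ for some $a\in[1,1+p/2)$. Theorem 3.2 now completes (i), and its last statement completes (ii). The claims about B and $\mathcal E_p$ in (iii) follow from (9) and (12) with $a=\alpha$, together with the positive lower bound.

For A, (10) gives $W_p(\nu_A,\pi_\mu)\le C\mu^{-1/r}$ for every $r\in(p,\alpha)$. For the lower bound, note that $|l|=1$ and $JR\xi=(0,\xi')$ in this model. The thermal noise therefore gives $\beta\ge c$ at every state. Apply (7) with $a=\alpha$, $h=\max\{2\mathbb E|x|,ct_0/2\}$ and $t=2h/c$. Since $\mathbb P(|x|\le h)\ge1/2$, it yields $\eta\mu\ge(2h/c)^{-\alpha-\varepsilon}$. Thus $\mathbb E|x|\ge c'\mu^{-1/(\alpha+\varepsilon)}$ for small $\mu$. Finally, use $W_1(\nu_A,\pi_\mu)\ge\mathbb E|x|-\mu^{-1/2}$ and $\alpha<2$. $\square$

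## 5 The largest step with an invariant law

The update matrix of Model A is

$$M_\mu=\begin{pmatrix}1-\mu\tau&b^\top\\ \mu b&H\end{pmatrix}.$$

For $\mu>0$, it is conjugate to the update matrix $\widetilde M_\mu=Q_\mu^{1/2}M_\mu Q_\mu^{-1/2}$ of Model B, and to $M_\mu^\top=Q_\mu M_\mu Q_\mu^{-1}$. All three families extend continuously to $\mu=0$. For $\mu>0$, let $\gamma(\mu)$ be their common top Lyapunov exponent, the almost-sure exponential growth rate of products of independent copies.

Bougerol and Picard [1, Theorem 2.5] consider affine recursions with i.i.d. coefficients, finite logarithmic moments, and no proper invariant affine subspace. Such a recursion has an invariant law exactly when its top exponent is negative. In each use below, the Gaussian or conditionally Gaussian additive term excludes invariant subspaces.

In particular, the stiff block alone has an invariant law exactly when $\mathbb E\log\rho<0$. By Jensen's inequality and continuity, this holds on an interval extending beyond $\eta_1$. One nearly flat direction removes the part beyond $\eta_1$.

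**Theorem 5.1 (First-moment threshold).** *Fix $\eta>0$. For all sufficiently small $\mu>0$, Models A and B have an invariant law if $\eta\le\eta_1$, and have none if $\eta>\eta_1$. If $\mathbb E\rho^\alpha=1$ with $0<\alpha\le1$, then*

$$\lim_{\mu\downarrow0}\frac{\gamma(\mu)}{\mu^\alpha}=\begin{cases}c_*\cot(\pi\alpha/2),&\alpha<1,\\-\eta,&\alpha=1,\end{cases} \tag{14}$$

*where $c_*=c_*(d,m,\eta)>0$.*

When $\mathbb E\log\rho<0$, take independent copies $(H_j,b_j)$ of $(H,b)$ and define

$$Z=\sum_{j\ge1}H_1\cdots H_{j-1}b_j,\qquad\Psi(x,y)=\mathbb E\log|x+Z^\top y|.$$

The series converges and has a finite moment of some positive order. For $(H,b)$ independent of $Z$, the vector $HZ+b$ has the law of $Z$. Since $H$ is symmetric,

$$\mathbb E\Psi(M_0v)=\Psi(v),\qquad\Psi(tv)=\Psi(v)+\log|t|. \tag{15}$$

Appendix A proves the following estimates.

**Lemma 5.2 (Tail and regularity estimates).** *Suppose $\mathbb E\rho^\alpha=1$ with $0<\alpha\le1$.*

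*(a) The constant $K=\mathbb E[\,|HZ+b|^\alpha-|HZ|^\alpha]$ is finite and positive.*

*(b) $\Psi$ is finite off the origin, and $|\Psi(v)-\Psi(v')|\le C\big(|v-v'|/\min\{|v|,|v'|\}\big)^\alpha$.*

*(c) For $x\ne0$, $\Psi(x,y)=\log|x|+\psi(|y|/|x|)$. As $s\downarrow0$, $s^{-\alpha}\psi(s)\to\chi:=\frac\pi2C_1\cot(\pi\alpha/2)$, with $C_1>0$.*

*(d) $\mathbb E|M_\mu v|^{-3/2}\le C$ for all $0\le\mu\le1$ and $|v|=1$.*

*Proof of Theorem 5.1.* Lemma 4.1 covers $\eta<\eta_1$, so assume $\eta\ge\eta_1$.

A nonzero degree-$k$ polynomial $F$ in Gaussian variables satisfies $\mathbb P(|F|\le t\|F\|_2)\le Ckt^{1/k}$ [2, Theorem 8]. Apply this to $\det M_\mu$, whose $L^2$ norm is continuous and positive on $[0,1]$. Since $\|M^{-1}\|\le\|M\|^{d-1}/|\det M|$, there is $\delta\in(0,1)$ with

$$\sup_{0\le\mu\le1}\mathbb E\big[\|M_\mu^{-1}\|^{2\delta}+\|\widetilde M_\mu^{-1}\|^{2\delta}\big]<\infty. \tag{16}$$

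When $\log^+\|M^{\pm1}\|$ are integrable, the top exponent is the maximum of the mean logarithmic growth over stationary laws on projective space [6, Theorem 2.2]. Thus some $M_\mu$-stationary law $\omega_\mu$ satisfies

$$\gamma(\mu)=\int\mathbb E\big[\log|M_\mu v|-\log|v|\big]\,\omega_\mu(dv). \tag{17}$$

By stationarity, we may add any bounded function on projective space to $\log|\cdot|$ in (17). In particular, (17) also holds for $M_\mu^\top$ with the image $\omega_\mu^*$ of $\omega_\mu$ under $Q_\mu$.

We follow the compactness argument of Furstenberg and Kifer [6]. Along any sequence $\mu\downarrow0$, pass to weak limits $\omega_0,\omega_0^*$. They are stationary for $M_0,M_0^\top$, respectively. By (16), both versions of the integral in (17) converge to their counterparts at $\mu=0$.

Write $v=(x,y)$. The matrix $M_0^\top$ preserves the hyperplane $\{x=0\}$, where its integrand is $\mathbb E\log\rho$. On the complement, it acts on the affine coordinate by $t\mapsto Ht+b$.

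If $\mathbb E\log\rho>0$, this affine recursion has no invariant law. Then $\omega_0^*\{x=0\}=1$ and $\gamma(\mu)\to\mathbb E\log\rho>0$. If $\mathbb E\log\rho=0$, Appendix B shows that $\gamma(\mu)>0$ for small $\mu$.

It remains to treat $\mathbb E\log\rho<0$. Since $\mathbb E\rho\ge1$, there is a unique $\alpha\in(0,1]$ with $\mathbb E\rho^\alpha=1$. Products of copies of $M_0$ send $(x,y)\ne0$ to the limit $(x+Z^\top y,0)$, which is almost surely nonzero by (b). Hence $\omega_0$ is the point mass at the line through $e_1$, and $\gamma(\mu)\to0$.

The affine recursion has the unique invariant law $\mathcal L(Z)$, which contributes zero to the integral for $M_0^\top$. Thus $0=\omega_0^*\{x=0\}\,\mathbb E\log\rho$, and the hyperplane has no mass. It follows that

$$t=y/(\mu x)\ \text{ converges in law to }Z\text{ under }\omega_\mu. \tag{18}$$

Now use $\Psi$ in place of $\log|\cdot|$ in (17). Then $\gamma(\mu)/\mu^\alpha=\int F_\mu\,d\omega_\mu$, where by (15)

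$$F_\mu(v)=\mu^{-\alpha}\mathbb E[\Psi(M_\mu v)-\Psi(v)]=\mu^{-\alpha}\mathbb E[\Psi(M_\mu v)-\Psi(M_0v)].$$

We have $\|M_\mu-M_0\|\le\mu(\tau+|b|)$. By (b), (d) and Hölder's inequality, the second expression is bounded uniformly in $v$ and $\mu$.

For $v=(1,\mu t)$,

$$M_\mu v=\big(1-\mu\tau+\mu b^\top t,\ \mu(Ht+b)\big).$$

For bounded $t$, (b) and (d) bound $\mu^{-\alpha}[\Psi(M_\mu v)-\Psi(v)]$ in $L^{5/4}$. Part (c) gives its pointwise limit, also when $t$ varies along a convergent sequence. Since $\mathbb E|Ht|^\alpha=|t|^\alpha$, we obtain, locally uniformly in $t$,

$$F_\mu(1,\mu t)\longrightarrow-\eta\mathbf 1_{\{\alpha=1\}}+\chi\,\mathbb E\big[|Ht+b|^\alpha-|Ht|^\alpha\big].$$

The uniform bound and (18) give $\gamma(\mu)/\mu^\alpha\to-\eta\mathbf 1_{\{\alpha=1\}}+\chi K$. This is (14), with $c_*=\pi C_1K/2$. The limit is negative at $\eta=\eta_1$ and positive for $\eta>\eta_1$. $\square$

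## 6 Discussion

On the family $Q_\mu$, the symmetric placement has the largest possible range of steps with bounded $W_p$ error, for every $1\le p\le2$. For $p=2$, this range is the mean-square stability range of the stiff block. For $p<2$, it ends strictly between the loss of the stiff block's second moment and the loss of its $p$th moment. Rectangular and noncommuting factorizations cannot extend it.

The matrix $\widetilde M_\mu$ is also the update of least-squares SGD with batch size $m$ and Gaussian features of covariance $Q_\mu$. Theorem 5.1 therefore shows that one arbitrarily weak feature can destabilize an almost surely stable SGD recursion.

The thresholds are exact, but the divergent errors are determined only up to factors $\mu^{o(1)}$. The constants are not uniform in $d$ or $m$. The lower bound assumes a fixed factorization, fresh Gaussian sketches and unchanged thermal noise, and Theorem 5.1 concerns only Models A and B. We do not treat anisotropic stiff blocks or estimators with memory.

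## A Proof of the tail and regularity estimates

**Part (a).** Goldie's theorem [10, Theorem 2.3] applies when $\mathbb E\rho^\alpha=1$, $\mathbb E\rho^\alpha\log^+\rho<\infty$ and $\log\rho$ is nonarithmetic, all of which hold here. For $Y\ge0$ independent of $\rho$, it gives

$$\lim_{t\to\infty}t^\alpha\mathbb P(Y>t)=\frac1{\mathbb E[\rho^\alpha\log\rho]}\int_0^\infty\big[\mathbb P(Y>s)-\mathbb P(\rho Y>s)\big]s^{\alpha-1}ds,$$

provided the integral converges absolutely. Take $Y=|Z|$. Then $Y$ and $\rho Y$ have the laws of $|HZ+b|$ and $|HZ|$, whose $\alpha$th powers differ by at most $|b|^\alpha$. The integral therefore converges absolutely and equals $K/\alpha$.

For a unit vector $e$, write

$$Z_e=e^\top Z=\sum_{j\ge1}T_j,\qquad T_j=b_j^\top H_{j-1}\cdots H_1e.$$

Given all $S_j'$, the terms are independent centered Gaussians. Apply Lévy's inequality, and consider the term that follows the first passage of $|H_j\cdots H_1e|$ above $t$:

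$$2\mathbb P(|Z_e|>t)\ge\mathbb P\Big(\sup_j|T_j|>t\Big)\ge\mathbb P(|b^\top e|>1)\,\mathbb P\Big(\sup_j\Pi_j>t\Big).$$

Cramér's ruin estimate [5, Section XII.5] gives $\mathbb P(\sup_j\Pi_j>t)\ge ct^{-\alpha}$ for large $t$. Hence $K>0$. Since $Z$ is rotation invariant, dominated convergence also gives

$$\mathbb P(|Z_e|>t)\sim C_1t^{-\alpha},\qquad C_1>0. \tag{19}$$

**Part (b).** Conditional Gaussianity gives $Z_e=\Sigma N$, with $\Sigma>0$ independent of $N$. By (19), $\mathbb P(\Sigma>t)\le Ct^{-\alpha}$, so

$$\mathbb E\min\{1,s^2\Sigma^2\}\le Cs^\alpha. \tag{20}$$

Put $U_1=|S_1'e|^2$ and $U_2=|S_2'H_1e|^2/|H_1e|^2$. These are independent with law $\chi_m^2/m$, and $|H_1e|\ge|1-\eta U_1|$. The first two terms of the series give

$$\Sigma^2\ge\frac{\eta^2}m\big[U_1+(1-\eta U_1)^2U_2\big]\ge c\min\{1,U_1+U_2\}.$$

Thus $\mathbb E\Sigma^{-1}<\infty$.

Let $\phi(s)=\mathbb E\log|s+N|$. Its derivative is the Dawson-type integral $\phi'(s)=e^{-s^2/2}\int_0^se^{t^2/2}dt$. Hence $\phi'$ is bounded and $|1-s\phi'(s)|\le C\min\{1,s^{-2}\}$.

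For $|y|=1$, $\Psi(x,y)=\mathbb E\log\Sigma+\mathbb E\phi(x/\Sigma)$ is finite and Lipschitz in $x$. For $|y|=s>0$,

$$\Psi(1,y)=\psi(s):=\mathbb E\big[\log(s\Sigma)+\phi(1/(s\Sigma))\big].$$

We have $\psi(0+)=0=\Psi(1,0)$, and (20) gives $|\psi'(s)|\le Cs^{\alpha-1}$. These two descriptions and homogeneity show that $\Psi$ is $\alpha$-Hölder on the unit sphere. Part (b) follows from homogeneity and $\log(1+t)\le t^\alpha/\alpha$.

**Part (c).** By symmetry, $\psi(s)=\frac12\mathbb E\log|1-s^2Z_e^2|$. By (20), the density of $Z_e=\Sigma N$ at $z$ is at most

$$C|z|^{-1}\mathbb E\min\{1,\Sigma^2/z^2\}\le C|z|^{-1-\alpha}.$$

The measures $s^{-\alpha}\mathbb P(s|Z_e|\in dz)$ are therefore dominated by $Cz^{-1-\alpha}dz$, against which $\log|1-z^2|$ is integrable. By (19), they converge vaguely on $(0,\infty)$ to $\alpha C_1z^{-1-\alpha}dz$. Thus

$$\frac{\psi(s)}{s^\alpha}\longrightarrow\frac{\alpha C_1}2\int_0^\infty\frac{\log|1-z^2|}{z^{1+\alpha}}\,dz=\frac\pi2C_1\cot\frac{\pi\alpha}2.$$

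The last equality is the Mellin integral $\int_0^\infty t^{-1-q}\log|1-t|\,dt=(\pi/q)\cot(\pi q)$, valid for $0<q<1$, with $q=\alpha/2$.

**Part (d).** For a unit vector $e\in\mathbb R^d$, the variable $U=e^\top Pe$ has law $\chi_m^2/m$. Given $U$, the component of $Pe$ orthogonal to $e$ is Gaussian with covariance $(U/m)I_{d-1}$. Hence $Pe$ has density

$$f_e(z)=C\,U^{(m-d-1)/2}\exp\big(-m|z|^2/(2U)\big),\qquad U=e^\top z>0.$$

With $w=|z|^2/U\ge U$, this gives $|z|^df_e(z)\le Cw^{(d+m-1)/2}\exp(-mw/2)\le C$.

The density bound $C|z|^{-d}$ is invariant under scaling. It therefore holds for $\eta PQ_\mu v$ whenever $Q_\mu v\ne0$. For $|v|=1$ and $t\le1/2$, it follows that

$$\mathbb P(|M_\mu v|\le t)=\mathbb P(|v-\eta PQ_\mu v|\le t)\le Ct^d.$$

If $Q_\mu v=0$, then $M_\mu v=v$. Since $d\ge2$, part (d) follows. $\square$

## B Why the balanced case is unstable

Suppose $\mathbb E\log\rho=0$, and use the weak limits from the proof of Theorem 5.1. The recursion $t\mapsto Ht+b$ has no invariant law, so $\omega_0^*\{x=0\}=1$.

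Lift $\omega_0$ symmetrically to the sphere. On the invariant set $\{y\ne0\}$, the ratio $x/|y|$ under $M_0$ has the transition law of $s\mapsto(s+b^\top e)/|He|$. This affine recursion also has exponent zero and no invariant law. Hence $\omega_0\{y=0\}=1$. Under $\omega_\mu$, both $|y|/(\mu|x|)$ and $|x|/|y|$ therefore tend to infinity in probability.

Take $\delta$ from (16), and use $\delta^{-1}\log(|\sqrt\mu\,x|^\delta+|y|^\delta)$ in place of $\log|v|$ in (17). In the coordinates $(\sqrt\mu\,x,y)$, this function satisfies the inequality in Lemma 5.2(b) with exponent $\delta$. The update matrix in these coordinates is

$$\widetilde M_\mu=\operatorname{diag}(1,H)+O(\sqrt\mu\,\|S\|^2).$$

By (16) and Cauchy–Schwarz, replacing it by $\operatorname{diag}(1,H)$ changes the integral by $O(\mu^{\delta/2})$. With $\theta=(|y|/(\sqrt\mu|x|))^\delta$, we obtain

$$\begin{aligned}\delta\gamma(\mu)&\ge\int\mathbb E\log\frac{1+\rho^\delta\theta}{1+\theta}\,d\omega_\mu-C\mu^{\delta/2}\\&\ge c\int\min\{\theta,\theta^{-1}\}\,d\omega_\mu-C\mu^{\delta/2}.\end{aligned}$$

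The second inequality holds because $\log\rho$ is centered and nonconstant, while the convex function $s\mapsto\log(1+\theta e^s)$ has second derivative at least $c\min\{\theta,\theta^{-1}\}$ on $[-1,1]$. The two divergent ratios show that $\mu^{-\delta/2}\min\{\theta,\theta^{-1}\}\to\infty$ in probability. Thus $\gamma(\mu)>0$ for all sufficiently small $\mu$. $\square$
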